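# Planning for Unknown Teammates Is All or Nothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ad hoc team agent often knows a class of behaviors from which its teammates are drawn, and it must choose actions and messages while learning which behaviors it faces. This problem is known to be tractable for a few classes and intractable in the worst case. This paper determines, for every class, whether approximately optimal planning for teams of polylogarithmic size is possible in quasi-polynomial time. The answer depends on two numbers defined by the teammates' response probabilities. When both are polylogarithmic, an agent can plan almost optimally for every task and every prior, even if its belief space is exponentially large. Otherwise, unless satisfiability has subexponential circuits, no quasi-polynomial planner can tell tasks of value 0.99 from tasks of value 0.01. Every monotone one-parameter family of behaviors falls on the tractable side, with no assumption of smoothness or conjugacy.

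## 1 Introduction

Agents built by different designers increasingly have to work together without agreeing on a plan in advance, a problem known as *ad hoc teamwork* [24]. A common approach is to give the agent a class of possible teammate behaviors and let it plan over its beliefs. Its actions and messages then serve both to influence its teammates and to learn about them. Richer classes describe real teammates better, so a designer needs to know how rich a class can be before planning becomes infeasible.

Barrett et al. [4] gave a positive answer for $\varepsilon$-greedy and UCB teammates in a bandit problem with communication. The posteriors for these behaviors are beta or uniform distributions. Therefore, the belief space has a small cover, and the theorem of Hsu et al. [16] applies. Barrett et al. suggest that their analysis extends to other parameterized models, and they caution that teammates with differing knowledge can make the problem exponentially hard. However, most behaviors have no small sufficient statistic, and a large cover does not by itself show that good plans are hard to find.

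This paper classifies all behavior classes in three steps. First, it identifies two obstructions: many types that can each be singled out, and many nearly independent cues that are individually faint. When both are absent, a teammate can be replaced by a fully observed model with polylogarithmically many bits of state. Second, it shows that either obstruction rules out essentially any approximation. For faint cues, the proof turns the agent's knowledge about its teammates into a binding commitment. Third, it applies the resulting law (Theorem 3) to parameterized teammates, including teammates with individual knowledge in the bandit setting.

## 2 Background and Problem Description

### 2.1 Ad Hoc Teamwork

A *behavior class* is a tuple $\mathcal C=(\Theta,X,\pi)$, where $\Theta$ is a finite set of types, $X$ is a finite set of situations, and $\pi_\theta(x)$ is the probability that type $\theta$ gives response 1 rather than 0 in situation $x$. The class is given as a table of rational numbers. In the two-armed setting of [4], a situation consists of a teammate's counts and the messages it has received, and the response is the arm it pulls. Larger decisions can be written as sequences of binary ones, and our results concern the class in this binary form.

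A *task* has $n$ teammates whose types are drawn independently from given priors on $\Theta$. Teammates that share a type count as one teammate. The task also has finite sets of states and actions, an initial state, and a horizon $H$. Each state-action pair may present one situation to one teammate. The next state is drawn from a known distribution that depends on the state, action, and response. The final state determines a reward in $[0,1]$. The ad hoc agent observes everything except the types. The *value* of the task is the best expected reward of any policy, and a policy is *$\epsilon$-optimal* if it comes within $\epsilon$ of this value.

### 2.2 Teammate Behavior

We measure a class in two ways. The first is a variant of the star number from active learning [15, 13]. Throughout, $\bar p=p(1-p)$.

**Definition 1.** A set of $m\ge2$ types is a *$\delta$-star* if each member $\theta$ has a situation $x$ in which the other members' probabilities lie in an interval $I$ with
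$$\operatorname{dist}(\pi_\theta(x),I)\ge m^2|I|+\delta .$$
The *star number* $s(\delta)$ is the size of the largest $\delta$-star, or 1 if there is none.

**Definition 2.** A system of $m$ *$(\delta,\eta)$-cues* consists of a distribution $\nu$ on $\Theta$ and functions
$$f_j(\theta)=\frac{\pi_\theta(x_j)-p_j}{a_j},\qquad \delta\le a_j\le \frac{\bar p_j}{m},\qquad j=1,\dots,m,$$
such that $|f_j|\le1$ on the support of $\nu$ and every eigenvalue of their covariance matrix under $\nu$ is at least $\eta$. The *cue number* $r(\delta,\eta)$ is the largest such $m$.

Intuitively, each member of a star reacts to a situation that the others ignore. In a system of cues, all types behave almost alike, but they differ slightly in many unrelated ways. Both properties pass to subsets, and both numbers are at most $|\Theta|$.

### 2.3 Tools

We write $\lesssim$ for inequality up to an absolute constant. Let $h(P,Q)=1-\sum\sqrt{PQ}$ be the squared Hellinger distance. It is jointly convex, and $\sqrt h$ is a metric. For Bernoulli distributions, $h(q,p)$ is within constant factors of $\chi_p(|q-p|)$, where
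$$\chi_p(t)=\frac{t^2}{\bar p+t}.$$
Note that $\chi_p(t)/t$ is nondecreasing and $\chi_p(t)/t^2$ is decreasing.

**Fact 1.** *Suppose two processes are given by successive conditional distributions. If the sum of $h$ between these distributions has expectation $e$ along the first process, then the processes have total variation distance at most $3e^{1/3}$.*

*Proof.* Consider the process that follows the first until the sum is about to exceed $a$, and then follows the second. It is within $e/a$ of the first. By backward induction its squared Hellinger distance from the second is at most $a$, so it is within $\sqrt{2a}$ of the second. Take $a=e^{2/3}$. □

We also use four published results.

- **Restricted invertibility** [22]. A matrix $M$ with $R$ columns has $\lfloor\|M\|_F^2/(4\|M\|^2)\rfloor$ columns whose Gram matrix has all eigenvalues at least $\|M\|_F^2/(4R)$.
- **Short PCPs** [12]. A 3-CNF formula with $k$ clauses can be efficiently mapped to one with $k\operatorname{polylog}k$ clauses. Satisfiable formulas remain satisfiable. For unsatisfiable ones, every assignment violates a fixed positive fraction of the new clauses.
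- **Proofs of proximity** [5]. For fixed $\rho>0$, a circuit of size $k$ has an efficient verifier that makes $\operatorname{polylog}k$ nonadaptive queries to an input and a proof of length $k\operatorname{polylog}k$, using $O(\log k)$ random bits. Inputs accepted by the circuit have proofs that always pass. Inputs at relative distance at least $\rho$ from all accepted inputs pass with probability at most $1/2$, whatever the proof.
- **Codes** [21, 2]. There are systematic binary codes of constant rate and constant relative distance with linear-size encoding circuits. There are also constant-rate codes with such circuits over a constant alphabet $\Sigma$ that have relative distance $0.99$.

## 3 Applying the Models

Our planner replaces each unknown teammate by a known one. An *$\epsilon$-surrogate* for a prior $\mu$ and horizon $H$ has a finite memory and two randomized rules:

- **Simulate.** Given the memory and a situation, produce a response and a new memory.
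- **Track.** Given the memory, a situation, and a real teammate's response, produce a new memory.

Consider any policy that chooses up to $H$ situations, possibly by looking at the memory. We require that simulating, and tracking a real teammate drawn from $\mu$, give trajectories within total variation distance $\epsilon$. Trajectories include the situations, responses, and memories.

Replacing all $n$ teammates by surrogates gives a fully observed MDP whose state is the task state together with the $n$ memories. Dynamic programming solves this MDP, and the agent executes the solution using the tracking rules. Replacing the teammates one at a time shows that every policy's value changes by at most $n\epsilon$. This proves Proposition 1.

**Proposition 1.** *Given $\epsilon$-surrogates with $k$ bits of memory for all $n$ teammates, an ad hoc agent can calculate a $2n\epsilon$-optimal policy in time $2^{O(nk)}$ times a polynomial in the sizes of the task and the surrogates.*

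## 4 Theoretical Analysis

Sections 4.1 and 4.2 construct small surrogates, Sections 4.3 and 4.4 prove hardness, and Section 4.5 combines the two. Table 1 summarizes the results.

| Star number | Cue number | Planning problem | Section |
|---|---|---|---|
| Polylogarithmic | Polylogarithmic | Almost optimal in quasi-polynomial time | 4.1, 4.2 |
| Larger | Any | Hard to separate 0.99 from 0.01 | 4.3 |
| Any | Larger | Hard to separate 0.99 from 0.01 | 4.4 |

Table 1: The cases of the classification.

### 4.1 Teammates with Small Stars and Few Cues

Let $K$ be an integer exceeding $|\Theta|$, $|X|$, $H$, $1/\epsilon$, and a large absolute constant. For a large absolute integer $c_0$, set
$$\zeta=K^{-c_0},\quad \delta=\zeta^2,\quad s=s(\delta),\quad \eta=\Big(\frac{\epsilon}{s\log K}\Big)^{12},\quad r=r(\delta,\eta),\quad Q=\frac{r+1}{\eta}. \tag{1}$$
Upper bounds of at most $K$ may be used in place of $s$ and $r$. We first show that most types never behave much more extremely than a noticeable part of the population does.

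**Lemma 1.** *Let $\beta=1/(25(s+1)^2)$. For each distribution $\nu$ there are intervals $I_x=[l_x,u_x]$, all determined by one list of $O(s^4\log K)$ types, such that $\nu(\pi_\theta(x)\le l_x)\ge\beta$ and $\nu(\pi_\theta(x)\ge u_x)\ge\beta$ for all $x$, and the set*
$$\operatorname{core}(\nu)=\{\theta:\operatorname{dist}(\pi_\theta(x),I_x)\le(s+1)^2|I_x|+\delta\ \text{ for all }x\}$$
*has mass at least $3/4$.*

*Proof.* By Hoeffding's inequality, some list of $O(\beta^{-2}\log K)$ types estimates the mass of every set $\{\theta:\pi_\theta(x)\le t\}$ within $\beta$. Let $l_x$ and $u_x$ be its lower and upper $2\beta$-quantiles. The two tail bounds hold, and the mass outside $I_x$ is at most $6\beta$.

Suppose that the complement of the core has mass above $1/4$. Draw $s+1$ types independently from $\nu$ conditioned on this complement, and give each a situation $x$ that excludes it. Each other drawn type lies outside $I_x$ with probability at most $24\beta$. By a union bound, in some outcome this never happens. That outcome is a star of size $s+1$, a contradiction. □

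A *mark* is a triple $u=(x,p,e)$, where $p<1$ and $e\le K^3$ are positive multiples of $\zeta$. It takes $O(\log K)$ bits and defines the functions
$$\psi_u(\theta)=\frac{\pi_\theta(x)-p}{e},\qquad g_u=\zeta+\min(1,\psi_u^2).$$
The next lemma uses sensitivity sampling [18] and the merging technique of [6].

**Lemma 2.** *(a) For any marks with weights $w_u>0$, let $z=\sum_u w_ug_u$ and $\sigma_u=\max_\theta w_ug_u(\theta)/z(\theta)$. Then $\sum_u\sigma_u\lesssim s^5\log K$.*

*(b) As up to $K^2$ marks of weight 1 arrive, one can maintain a function $\hat z$ using $\operatorname{poly}(s,\log K)$ bits, so that $z\le\hat z\le3z$ and no value $\hat z(\theta)$ ever decreases.*

*Proof.* (a) Let $\theta_u$ attain $\sigma_u$. The values of $z$ differ by a factor of at most $2/\zeta$. Therefore, the marks split into $O(\log K)$ groups within which $z(\theta_u)$ varies by at most a factor of 2. Fix a group, let $\rho=1/(12(s+1)^2)$, and select each mark independently with probability $\rho^2\sigma_u/4$. Given that $u$ is selected,
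$$\mathbb E\sum_{v\ne u\text{ selected}}\frac{g_v(\theta_u)}{g_v(\theta_v)}\le\frac{\rho^2}{4}\sum_v\frac{w_vg_v(\theta_u)}{z(\theta_v)}\le\frac{\rho^2}{2}.$$
Discard $u$ if this sum exceeds $\rho^2$. In expectation, at least $\rho^2\sum\sigma_u/8$ marks of the group remain.

Distinct remaining marks satisfy $\zeta\le g_v(\theta_u)\le\rho^2g_v(\theta_v)$. Hence $|\psi_v(\theta_v)|\ge\sqrt\zeta$ and $|\psi_v(\theta_u)|\le2\rho|\psi_v(\theta_v)|$. In the situation of mark $v$, type $\theta_v$ is therefore at some distance $\Delta\ge\zeta^{3/2}$ from $p$, and the other types are within $2\rho\Delta$ of $p$. Any $s+1$ remaining marks would give a $\delta$-star. Thus each group contributes at most $8s/\rho^2$.

(b) Let $\alpha$ be a small constant divided by $\log K$. To *reduce* a weighted list, keep each $u$ with probability $1/k_u$ and multiply its weight by $k_u/(1-\alpha)$, where $k_u=\max(1,\lfloor\alpha^2/(C\sigma_u\log K)\rfloor)$ for a large constant $C$. By (a) and Chernoff's bound, some outcome has $\operatorname{poly}(s,\log K)$ marks and multiplies the sum at every type by a factor in $[1,1+3\alpha]$. Use such an outcome.

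New marks are lists of rank 0. Whenever two lists have equal rank, merge and reduce them to form a list of the next rank. Let $\hat z$ be the sum over all lists. There are $O(\log K)$ ranks, so $z\le\hat z\le3z$. Each weight is a power of $1/(1-\alpha)$ times an integer, and this integer is $K^{O(1)}$ because $g_u\ge\zeta$. □

Next, we show that faint situations can be expressed through a short basis. Let $\omega$ be the largest power of 2 below $\epsilon^2/(s^3\log^2K)$, and let $R=8\lceil128(r+1)/\omega^4\rceil$. A list of marks *explains* a function under $\nu$ if that function is within $\omega$ in $L^2(\nu)$ of some $\sum\lambda_u\psi_u$ with $\|\lambda\|_1\le R$.

**Lemma 3.** *Suppose each mark in a list has $e\le\bar p/R$, has $|\psi_u|\le1$ on the support of $\nu$, and is not explained by its predecessors. Then the list has fewer than $R$ marks.*

*Proof.* Otherwise, let $\Gamma$ be the Gram matrix of the first $R$ functions, and let $t=\omega^4/8$. The Cholesky pivot of $\Gamma+tI$ at mark $u$ is
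$$t+\min_\lambda\Big(\big\|\psi_u-\sum_{v<u}\lambda_v\psi_v\big\|^2+t\|\lambda\|_2^2\Big)\ge\min(\omega^2,tR)=\omega^2 .$$
Thus $\Gamma+tI$ has determinant at least $\omega^{2R}$ and trace at most $2R$. Its largest $R/2$ eigenvalues have geometric mean at most 4, so the next one is at least $\omega^4/4$. Hence $\Gamma$ has $R/2$ eigenvalues of at least $t$.

The covariance matrix differs from $\Gamma$ by rank at most one and has trace at most $R$. It therefore has at least $R/8$ eigenvalues in $[t,4]$. Project the centered functions onto the corresponding singular directions and apply restricted invertibility. This gives $\lfloor Rt/128\rfloor\ge r+1$ functions whose covariance has all eigenvalues at least $t/32\ge\eta$. Any $r+1$ of them form a system of cues, a contradiction. □

### 4.2 Building the Surrogate

Rounding the belief after each observation would accumulate error over the horizon. Instead, we design a fictitious teammate that behaves almost like the real one and whose *exact* posterior has a short description. The error will be proportional to the total information learned, which is only $O(\log K)$.

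Set $\gamma=\omega^2/R^2$ and $J=\lceil\log_2(1/\zeta)\rceil$. Two further parameters, $\kappa=Q^{-O(1)}$ with $\kappa\le\gamma/6$ and $\Lambda=Q^{O(1)}$, are fixed in the proof of Lemma 5.

**Memory.** The fictitious teammate has a hidden type, initially drawn from $\mu$. Its posterior will always be
$$b(\theta)\ \propto\ \mu(\theta)\,\mathbf 1[\hat z(\theta)\le\Lambda]\prod_{\text{stored pieces }G}G(\theta). \tag{2}$$
Here $\hat z$ is the function of Lemma 2(b) for all marks created so far. Types with $\hat z\le\Lambda$ are *live*. A *piece* $G$ has a domain $S\subseteq\Theta$ and equals 1 outside $S$. On $S$,
$$G=(1+3\kappa)FE,\qquad F=1+\sum_uc_u\psi_u .$$
The sum is over a list of marks called the piece's *basis*. The *extra factor* $E$ is initially 1 and may later be set to $1+c\psi_u$ for one further mark, with $|c|\le1$.

There are levels $j=0,\dots,J-1$. Level $j$ has a set $T_j$, a saved belief $b^j$, a mass $M_j=b^j(T_j)$, and one *open* piece with domain $S_j\subseteq T_j$. We have $T_0=\Theta$ and $T_{j+1}=T_j\setminus S_j$. All other pieces are *closed*. Each response is produced in four steps.

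**Step 1: Renew.** Level $j$ has *expired* if

1. $\sum_{\theta\in T_j}|b(\theta)-b^j(\theta)|>\gamma M_j$, or
2. its open piece has $\sum_u|c_u|>\gamma$, or
3. its open piece has received an extra factor.

Initially all levels count as expired. Renew the first expired level and all later ones, in order. To renew level $j$, close its piece, save $b^j=b$, set $S_j=T_j\cap\operatorname{core}(b(\cdot\mid T_j))$, and open a piece with $F=E=1$. A level with $M_j=0$ has $S_j=\emptyset$ and is skipped below.

The new factors $1+3\kappa$ change (2) by at most $3\kappa\sum M_j$ in total variation, summed over the renewed levels. Redraw the hidden type using an optimal coupling of the old and new beliefs. By Lemma 1 and the first expiry rule, we now have
$$\sum_{T_j}|b-b^j|\le2\gamma M_j,\qquad M_{j+1}\le M_j/2,\qquad b(T_J)\le\zeta. \tag{3}$$

**Step 2: Respond.** Given situation $x$, write $\pi_\theta=\pi_\theta(x)$. Let $p$ be $\mathbb E_b\pi_\theta$ rounded to the nearest multiple of $\zeta$ in $[\zeta,1-\zeta]$. Using level $j$'s interval $[l_x,u_x]$, let $d_j=\max(u_x-p,\,p-l_x)$. Let $a_j$ be $(2(s+1)^2+1)d_j+\delta$, rounded up to a multiple of $\zeta$. Define
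$$\phi_j(\theta)=(\pi_\theta-p)/a_j,\qquad \iota_j=\chi_p(a_j).$$
Then $|\phi_j|\le1$ on $S_j$. The level is *faint* if $a_j\le\bar p/(8R)$ and *loud* otherwise.

At a faint level, test whether the basis explains $\phi_j$ under $b^j(\cdot\mid S_j)$. If it does not, then with probability $\min(1,\iota_j/\kappa)$ create the mark $(x,p,a_j)$ and add it to the basis with coefficient 0. This sampling rule follows Meyerson [19]. Let $\tilde\phi_j=\sum\lambda_u\psi_u$ be an explaining combination if one now exists, and let $\lambda=0$ otherwise. Round each $\lambda_u$ toward zero so that $a_j\lambda_u/\bar p$ is a multiple of $\zeta^2$. This moves $\tilde\phi_j$ by at most $R\zeta\le\omega$ on $S_j$.

The fictitious teammate responds $y=1$ with probability
$$\tilde\pi_\theta=\begin{cases}p+a_j\tilde\phi_j(\theta)/F(\theta)&\theta\in S_j,\ j\text{ faint},\\ \pi_\theta&\theta\in S_j,\ j\text{ loud},\\ p&\theta\in T_J.\end{cases}$$
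In the first case, $|\tilde\pi_\theta-p|\le\bar p/4$.

**Step 3: Update.** Write $p_1=p$ and $p_0=1-p$. Up to normalization, Bayes' rule multiplies $b(\theta)$ by $1+(y-p)(\tilde\pi_\theta-p)/\bar p$. At a faint level this is achieved exactly by the update
$$c_u\leftarrow c_u+(y-p)\,a_j\lambda_u/\bar p .$$
The coefficients remain multiples of $\zeta^3$, and $\sum|c_u|\le\gamma+1/8$.

At a loud level the factor is $1+c\psi_u$, where $u=(x,p,e)$, $e=\min(a_j,p_y)$, and $c=\pm e/p_y$. If $|c|\ge\gamma$, create this mark and set $E=1+c\psi_u$. Otherwise $e=a_j$, so $|\psi_u|\le1$ on $S_j$. In this case let $\rho=|c|/\gamma$. The teammate emits a visible signal with probability
$$\frac{\rho+c\psi_u(\theta)}{1+c\psi_u(\theta)}\ \text{ if }\theta\in S_j,\qquad\rho\ \text{ otherwise}.$$
By Bayes' rule, silence cancels the factor $1+c\psi_u$, and a signal turns it into $1\pm\gamma\psi_u$. After a signal, create the mark and store this new factor as $E$.

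**Step 4: Clean up.** Add the new marks to $\hat z$. The simulation *aborts* if the hidden type is not live. Next, consider each closed piece all of whose marks satisfy $|\psi_u|\le\kappa$ on every live type. Such a piece has $1\le G\le1+6\kappa$ on the live types, because of its factor $1+3\kappa$. Abort with probability $1-1/G(\theta)$, and delete the piece.

By construction, (2) is the posterior of the hidden type as long as no abort has occurred. Averaging over this type therefore gives the simulation rule. The tracking rule makes the same updates using the real response. It emits each signal with probability $\rho$, and it aborts only if (2) cannot be normalized.

**Lemma 4.** *The surrogate uses $Q^{O(1)}$ bits of memory.*

*Proof.* A closed piece that survives Step 4 has a mark $u$ and a live type $\theta$ with $g_u(\theta)\ge\kappa^2$ and $z(\theta)\le\Lambda$. Thus $\sigma_u\ge\kappa^2/\Lambda$ among all marks created so far. By Lemma 2(a), there are $O(\Lambda\kappa^{-2}s^5\log K)$ such pieces.

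A domain is described by at most $J$ lists from Lemma 1. By Lemma 3, a piece has at most $R$ marks, each with an $O(\log K)$-bit coefficient. Therefore, (2) is described by $Q^{O(1)}$ bits without reference to any saved belief. The memory holds $J+1$ such descriptions. □

**Lemma 5.** *For suitable $\kappa$ and $\Lambda$, the construction is an $\epsilon$-surrogate.*

*Proof.* Fix a policy. All expectations are in the simulation, and sums over rounds stop at an abort. Let $\Delta_\theta=|\pi_\theta-p|$ and define
$$I=\mathbb E\sum_{\text{rounds}}\mathbb E_b\,\chi_p(\Delta_\theta),\qquad W=\mathbb E\sum_{\text{rounds}}\sum_jM_j\iota_j,\qquad V=\mathbb E\sum_{\text{pieces}}M,$$
where $M$ is the mass of the level when the piece is opened. Let $\mathcal E$ be $H\zeta$ plus the expected sum of $h$ between the fictitious and real distributions of all responses and signals, given the hidden type. These four quantities are finite, and we bound each in terms of the others.

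*Bounding $W$.* By Lemma 1 and (3), the types with $\Delta_\theta\ge d_j$ have $b$-mass at least $(\beta-2\gamma)M_j$. Since $\iota_j\lesssim s^4\chi_p(d_j)+\zeta$,
$$W\lesssim Js^6I+1. \tag{4}$$

*Bounding $\mathcal E$.* At a faint level, $h(\tilde\pi_\theta,\pi_\theta)\lesssim\iota_j(\tilde\phi_j/F-\phi_j)^2$. Suppose $\phi_j$ is explained. Using (3), $|F-1|\le\gamma$, and $|\tilde\phi_j|\le R$, the level contributes $O(M_j\iota_j(\omega^2+\gamma R^2))=O(M_j\iota_j\omega^2)$.

If $\phi_j$ remains unexplained, the level contributes $O(M_j\iota_j)$, and a coin with success probability $\iota_j/\kappa$ was tossed. Each piece has fewer than $R$ successes. These rounds therefore contribute $O(R\kappa V)$ in total.

At a loud level, $a_j\lesssim R\iota_j$, and only the signal differs from reality. For $\theta\in S_j$, its distance is $O(\rho\gamma^2+c^2)=O(\gamma a_j/p_y)$, and it follows a response of probability at most $2p_y$. The contribution is $O(M_j\gamma R\iota_j)$. Finally, $T_J$ contributes at most $\zeta$ per round. Therefore,
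$$\mathcal E\lesssim\omega^2W+R\kappa V+H\zeta. \tag{5}$$
Let $\tilde p=\mathbb E_b\tilde\pi_\theta$ and $\tilde\chi=\chi_p(|\tilde p-p|)$. By convexity of $h$, the expected sum of $\tilde\chi$ is $O(\mathcal E)$.

*Bounding $I$.* At an abort, let $b$ be the posterior given that abort and hold it fixed. Then $b$ is a martingale, apart from the changes in Step 1, whose expected total $\ell_1$ size is $O(\kappa V)$. The potential
$$\Phi(b)=\sum_\theta(b(\theta)+\zeta)\ln(b(\theta)+\zeta)$$
has range and partial derivatives of size $O(\log K)$. The inequality $x\ln(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ gives
$$\Phi(b')-\Phi(b)-\langle\nabla\Phi(b),b'-b\rangle\ge\tfrac12\|\sqrt{b'}-\sqrt b\|_2^2-O(K\zeta).$$
Summing over any increasing sequence of $O(H)$ stopping times $t_i$ yields
$$\mathbb E\sum_i\big\|\sqrt{b_{t_{i+1}}}-\sqrt{b_{t_i}}\big\|_2^2\lesssim B,\qquad B=(1+\kappa V)\log K. \tag{6}$$
Across a single response, the expected summand is $2\,\mathbb E_bh(\tilde\pi_\theta,\tilde p)$. The triangle inequality through $\tilde\pi_\theta$ and $\tilde p$ now gives
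$$I\lesssim B+\mathcal E. \tag{7}$$

*Bounding $V$.* By (3), the pieces closed in one renewal have total mass at most twice that of the first expired level. The pieces open at the end have total mass at most 2. It thus suffices to bound the expected mass of expirations under each rule.

Under the first rule, Cauchy–Schwarz gives $\|\sqrt b-\sqrt{b^j}\|_2^2\gtrsim\gamma^2M_j$. Applying (6) to the renewal times of each level bounds this mass by $O(JB/\gamma^2)$.

The second rule requires $\sum c_u^2>\gamma^2/R$. In a faint round, the expected increase of $\sum c_u^2$ is at most a constant times
$$R^2\big(a_j^2+a_j|\tilde p-p|\big)/\bar p\ \lesssim\ R^2(\iota_j+\tilde\chi).$$
This mass is therefore $O(R^3(W+\mathcal E)/\gamma^2)$.

For the third rule, response $y$ has probability $O(p_y+\tilde\chi)$. Given $y$ and any type, an extra factor is created with probability at most $\min(1,3e/(\gamma p_y))$. The overall probability is $O(R\iota_j/\gamma+\tilde\chi)$. Combining the three rules,
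$$V\lesssim\big(JB+R^3(W+\mathcal E)\big)/\gamma^2. \tag{8}$$

*Solving the inequalities.* We have $\omega^2Js^6\lesssim\epsilon^4/\log^3K$. Substituting (4) and (7) into (5), and absorbing the small multiple of $\mathcal E$, gives
$$\mathcal E\lesssim\epsilon^4/\log^2K+R\kappa V.$$
Then (8) gives $V\le V_0(1+R\kappa V)$ for some $1\le V_0\le Q^{O(1)}$ that does not depend on $\kappa$, $\Lambda$, or the policy. Let $\kappa$ be the largest power of 2 below $\epsilon^4\gamma/(RV_0\log K)$. It follows that
$$V\le2V_0,\qquad I\lesssim\log K,\qquad\mathcal E+\kappa V\lesssim\epsilon^4/\log K .$$

*Changes of type and aborts.* The hidden type ever changes with probability at most $3\kappa V$. Before it changes, the expected number of pieces whose domains contain it is at most $V$. Deletions therefore cause an abort during this time with probability at most $6\kappa V$.

It remains to bound the growth of $z$ at the hidden type $\theta$. The terms $\zeta$ add at most 1 in total. Apart from these, a faint level adds in expectation at most
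$$(\iota_j/\kappa)\min(1,\Delta_\theta^2/a_j^2)\le\chi_p(\Delta_\theta)/\kappa.$$
For a loud level, note that response $y$ has probability at most $2p_y+\Delta_\theta$ given $\theta$. If $\Delta_\theta>p_y$, this probability is $O(\chi_p(\Delta_\theta))$. Otherwise, $y$ occurs and creates a mark with probability $O(e/\gamma)$. Since $e\ge\bar p/(8R)$,
$$e\min(1,\Delta_\theta^2/e^2)\le\frac{2\Delta_\theta^2}{e+\Delta_\theta}\lesssim R\,\chi_p(\Delta_\theta).$$
The expected total growth is thus $O(1+JRI/\kappa)$. Take $\Lambda=\lceil R\log^3K/(\kappa\epsilon^4)\rceil$. Since $\hat z\le3z$, Markov's inequality shows that an unchanged type stops being live with probability $O(\epsilon^4/\log K)$.

Finally, apply Fact 1 to the fictitious and real processes, including their types. A possible change of type or abort contributes at most its conditional probability to the sum of $h$. After the first such event, we may define the real process to follow the fictitious one. The expected sum is $O(\epsilon^4/\log K)$, so the total variation distance is at most $\epsilon$. □

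Every choice in the construction can be made by exhaustive search over $Q^{O(1)}$ bits or by convex quadratic programming. Together with Lemmas 4 and 5 and Proposition 1, this proves Theorem 1.

**Theorem 1.** *With $Q$ as in (1), every prior on $\Theta$ has an $\epsilon$-surrogate with $Q^{O(1)}$ bits of memory. For every task with $n$ teammates and horizon $H$, an ad hoc agent can calculate a $2n\epsilon$-optimal policy in time $2^{nQ^{O(1)}}$ times a polynomial in the input size.*

### 4.3 Teammates with a Large Star

For the lower bounds, let $K\ge4$ bound both $1/\delta$ and the description length of the class, let $0<\eta\le1$, and put $L=(\log K)/\eta$. A task *encodes* a formula if its value is at least $0.99$ when the formula is satisfiable and at most $0.01$ otherwise. Our reductions receive a star or a system of cues as advice, with real constants suitably rounded.

A star lets a teammate's type serve as a hidden clause, as in the classical reduction of [20]. Suppose that $\theta_1,\dots,\theta_m$ form a $\delta$-star, with $m$ large. Let $x_i$ be the situation that singles out $\theta_i$, let $p_i$ be another member's probability there, and let $\chi_i=\chi_{p_i}(|\pi_{\theta_i}(x_i)-p_i|)\gtrsim\delta^2$.

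*Test $i$* presents $x_i$ a total of $\Theta(\chi_i^{-1}\log m)$ times and fires if the responses favor $\theta_i$ over $p_i$. Under either of these hypotheses, it errs with probability at most $m^{-2}$. For every other member, one response has squared Hellinger distance $O(\chi_i/m^2)$ from $p_i$. By Fact 1, a member's responses to any $3m$ tests other than its own are within $o(1)$ of responses drawn from the $p_i$, even when the tests are chosen adaptively.

Apply the short PCP to obtain a formula with at most $m$ clauses. Assign distinct members to the clauses, and use the uniform prior on these members. The agent sets the variables in order. After each choice, the task runs the tests of the clauses that this choice satisfies. The agent wins if a test fires.

A satisfying assignment wins with probability $1-o(1)$. For any policy, the run up to the teammate's own test is within $o(1)$ of a run that is independent of its type, in which tests fire with probability $o(1)$. If the formula is unsatisfiable, the agent therefore wins with probability at most $1-\Omega(1)$. Requiring wins with a constant number of successive teammates proves Proposition 2.

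**Proposition 2.** *For an absolute constant $C$, a $\delta$-star of size $m$ allows every 3-CNF formula with at most $m/L^C$ clauses to be efficiently encoded in a task with $O(1)$ teammates and with size and horizon $K^{O(1)}$.*

### 4.4 Teammates with Many Cues

With faint cues, no type need correspond to a clause, and a task has too few states to remember an assignment. However, the agent can be made to write a long string by choosing which cues to observe. It can later show which string it wrote by betting successfully on its teammates' types. The bets are as long as the string, so they must themselves be committed. We open only a small part of each string, which makes this recursion shrink.

Fix a system of $m\ge L^C$ cues for a large constant $C$, and give all teammates its prior $\nu$. Let $\sigma=c\sqrt\eta/\log K$ for a small constant $c>0$. Define the dual functions
$$f^*=\operatorname{Cov}(f)^{-1}(f-\mathbb E_\nu f).$$
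In $L^2(\nu)$ they have mean zero, satisfy $\langle f^*_j,f_k\rangle=\mathbf 1[j=k]$, and have a Gram matrix with eigenvalues at most $1/\eta$.

**Committing.** Take a code $\operatorname{Enc}$ over $\Sigma$ with relative distance $0.99$ and length $\ell\le m/|\Sigma|$. Index $\ell|\Sigma|$ of the cues by pairs $(i,t)\in[\ell]\times\Sigma$, and take $P$ fresh teammates. For $i=1,\dots,\ell$, the agent names a symbol $t_i$. The task then presents the situation of cue $j=(i,t_i)$ to each of these teammates $\lceil\sigma^2\bar p_j/(\ell a_j^2)\rceil$ times.

**Opening.** An *opening* consists of a message $v$ and a vector $w\in\{\pm1\}^\ell$ for each teammate. Its *score* is the average over the teammates of
$$U(\theta)=\ell^{-1/2}\sum_iw_i\,f^*_{(i,\operatorname{Enc}(v)_i)}(\theta),$$
evaluated at their types. Note that $\|U\|^2\le1/\eta$.

**Lemma 6.** *For every policy, the following hold after committing, except with probability $O(P/\ell)$.*

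1. *Every opening's score has posterior variance at most $2/(\eta P)$.*
2. *If the agent named $\operatorname{Enc}(v)$, then it can compute an opening of $v$ with posterior mean at least $0.7\sigma$.*
3. *At most one message has an opening with posterior mean above $0.5\sigma$.*

*Proof.* Fix one teammate and condition on all true types. For a response $y$ to cue $j$, put $\xi=a_j(y-p_j)/\bar p_j$, so that $|\xi|\le1/m$. The likelihood of $\theta$ is proportional to $\prod(1+\xi f_j(\theta))$.

Let $Z_i$ be the sum of the $\xi$ at position $i$. Given the earlier positions and $t_i$, it has mean $O(\sigma^2/\ell)$ and variance $(1+o(1))\sigma^2/\ell$. Its independent summands are at most $O(1/(\sigma\sqrt m))$ times its standard deviation. By the central limit theorem, $\sqrt\ell\,|Z_i|/\sigma$ has conditional mean $\sqrt{2/\pi}+o(1)$, and its fourth moment is bounded. Here the $o(1)$ terms are as small as desired for small $c$ and large $C$. Chebyshev's inequality for martingales gives, except with probability $O(1/\ell)$,
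$$0.79\sigma\le\ell^{-1/2}\sum_i|Z_i|\le0.81\sigma,\qquad\sum_iZ_i^2\le2\sigma^2. \tag{9}$$

Let $Y(\theta)=\sum_iZ_if_{(i,t_i)}(\theta)$. By Bernstein's inequality for martingales, except with probability $1/K$, we have $\sum\xi^2\lesssim\sigma^2$ and $|Y(\theta)|\lesssim\sigma\sqrt{\log K}$ throughout the support of $\nu$. Assume these bounds and (9) for all $P$ teammates. Then
$$\prod(1+\xi f_j(\theta))=1+Y(\theta)+O(\sigma^2\log K).$$
In particular, the posterior is at most $2\nu$. The teammates remain independent under the posterior, which proves the first claim.

The same expansion shows that the posterior mean of every $U$ is within $O(\sigma^2\log K/\sqrt\eta)\le0.01\sigma$ of
$$\langle U,Y\rangle=\ell^{-1/2}\sum_{i:\ \operatorname{Enc}(v)_i=t_i}w_iZ_i .$$
Choosing $w_i=\operatorname{sign}Z_i$ proves the second claim. Two different codewords agree in at most $\ell/100$ positions. By (9) and Cauchy–Schwarz, the posterior means of their openings add up to at most $(0.81+\sqrt2/10+0.02)\sigma<\sigma$, which proves the third. □

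Call the message in the third claim the *bound* message, choosing the zero message if there is none. To evaluate openings, the task *identifies* each teammate. It tries the types in the support of $\nu$ in turn, comparing each with fresh estimates of the $m$ response probabilities. With $K^{O(1)}$ steps and $O(\log K)$ bits, it finds a type whose cue values are within $K^{-5}$ of the truth, except with probability $1/K$. Using these types and $O(\log K)$-bit arithmetic changes every score by at most $0.01\sigma$.

An opening *passes* if this estimated score is at least $0.6\sigma$. Assume the conclusions of Lemma 6 and successful identification, and suppose the teammates are not consulted between committing and identification. By Chebyshev's inequality, the honest opening then fails with probability $O(1/(\eta P\sigma^2))$. The same bound applies to the chance of passing for an opening that is fixed before identification and whose message is not the bound one.

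**The task.** The task proceeds in stages $i=0,1,\dots$. Stage $i$ involves two strings of length at most $n_i$ and a circuit $C_i$. Each string is cut into $D$ blocks, and each block is committed with its own teammates.

1. The agent commits to a string $A_i$.
2. If $i>0$, the task identifies the teammates of the blocks queried in stage $i-1$. This determines $C_i$.
3. The agent commits to a proof of proximity $\Pi_i$ for the claim that $C_i$ accepts $A_i$.
4. The task draws the verifier's queries, and the agent announces the answers. The agent loses if the verifier rejects these answers.

Let $\operatorname{Enc}'$ be the systematic binary code, and take the proximity parameter $\rho$ to be a third of its relative distance. Circuit $C_0$ accepts the $\operatorname{Enc}'$-encodings of satisfying assignments. Circuit $C_{i+1}$ accepts the encodings of lists that contain, for each block queried in stage $i$, a passing opening whose message agrees with the announced answers. Once $n_i\le L^{C_3}$, the task stores $A_i$ directly in step 1, carries out step 2, and pays 1 exactly when $C_i$ accepts $A_i$.

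We choose the constants in order. Repeat the verifier until its error is at most $1/(1000\log_2K)$, using $q=\operatorname{polylog}K$ queries. Choose $P=L^{C_1}$ so that the error per opening is at most $1/(1000q\log_2K)$. Circuit $C_{i+1}$ only encodes strings and adds table entries. Its size and its proof length are therefore $qP(n_i/D)\operatorname{polylog}K$. Choose $D=L^{C_2}$ so that we can take $n_{i+1}\le n_i/2$. There are then at most $\log_2K$ stages and $L^{O(1)}$ teammates. Finally, choose $C_3$ and then $C$ so that all failures of Lemma 6 and of identification have total probability at most $0.001$.

A formula with at most $m/L^C$ clauses has $n_0$ small enough for the available cues. The task stores only counters, the verifier's coins and answers, identified types, and the last string. It therefore has $2^{L^{O(1)}}$ states and horizon $K^{O(1)}$.

**Lemma 7.** *This task encodes the formula.*

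*Proof.* If the formula is satisfiable, an honest agent loses only through the errors just listed, whose total probability is below $0.01$.

Suppose that the formula is unsatisfiable, and fix any policy. Let $A_i^*$ and $\Pi_i^*$ be the strings formed by the bound messages. We claim that, outside the listed errors, $A_i^*$ is $\rho$-far from every input accepted by $C_i$ whenever stage $i$ is reached. This holds for $i=0$ because $C_0$ accepts nothing.

Assume the claim for stage $i$. Both bound strings are determined before the queries are drawn, so the verifier would reject their true entries, except with its error probability. To continue, the agent must announce a false entry in some block. Fix such a block.

The string $A_{i+1}^*$ is determined before this block's teammates are identified. It is within $\rho$ of at most one codeword of $\operatorname{Enc}'$, and so it specifies at most one opening for the block. If this opening's message disagrees with the announced answers, then $C_{i+1}$ rejects the codeword. Otherwise the message is not the bound one, and the opening fails except with its error probability. This proves the claim for stage $i+1$.

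In the last stage, the stored string is therefore rejected. The total error is below $0.01$. □

Theorem 2 combines Proposition 2 and Lemma 7.

**Theorem 2.** *Let $m=\max(s(\delta),r(\delta,\eta))$. For an absolute constant $C$, a circuit of size $2^{L^C}$ maps each 3-CNF formula with at most $m/L^C$ clauses to a task over $\mathcal C$ that encodes it. The task has at most $L^C$ teammates with a common prior, and its horizon is at most $K^C$.*

### 4.5 Arbitrary Teammates

Consider any sequence of classes $\mathcal C_N$ with description lengths at most $N$. Call it *tame* if, for every constant $c$, both
$$s(N^{-c})\qquad\text{and}\qquad r(N^{-c},\log^{-c}N)$$
are bounded by a power of $\log N$. A *$c$-bounded* task has at most $\log^cN$ teammates, horizon at most $N^c$, and description length at most $2^{\log^cN}$. Quasi-polynomial means $2^{(\log N)^{O(1)}}$.

For a tame sequence and any inverse polylogarithmic $\epsilon$, the parameter $Q$ of Theorem 1 is polylogarithmic. For any other sequence, there is a choice of $c$ for which $L$ in Theorem 2 is polylogarithmic while $m$ exceeds every power of $\log N$ infinitely often. A quasi-polynomial planner would then give circuits of size $2^{k^{o(1)}}$ for formulas with $k$ clauses, for infinitely many $k$. This yields the main result.

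**Theorem 3.** *Let $(\mathcal C_N)$ be any sequence of behavior classes with description lengths at most $N$.*

*(a) If it is tame, then for every $c$ an ad hoc agent can calculate a $\log^{-c}N$-optimal policy for every $c$-bounded task in quasi-polynomial time. The policy keeps polylogarithmically many bits of memory beyond the task state.*

*(b) Assume that, for some $\alpha>0$ and all large $k$, satisfiability of 3-CNF formulas with $k$ clauses requires circuits of size $2^{k^\alpha}$. If the sequence is not tame, then for some $c$, no circuits of quasi-polynomial size distinguish $c$-bounded tasks of value at least $0.99$ from those of value at most $0.01$.*

Part (b) also rules out quasi-polynomial online planners that are $0.9$-optimal, because simulating such a planner would distinguish the two cases.

## 5 Example Teammates

### 5.1 Teammates with One Parameter

Call a set of types a *monotone model* if it can be ordered so that each $\pi_\theta(x)$ is monotone in $\theta$. The direction may depend on $x$. With two arms, examples include $\varepsilon$-greedy, UCB($c$), UCB($c$) with a known rate of random mistakes, softmax with an unknown temperature, and following suggestions with an unknown probability.

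Suppose that a class is a union of $w$ monotone models. A star cannot contain three types from one model, because the middle type always lies between the other two. Thus $s\le2w$.

Given $m$ cues, cut each model into $O(1/\eta)$ intervals, each of which is a single type or has at most an $\eta/2$ fraction of the model's mass. Each cue varies by at most 2 along a model. It is therefore within squared distance $\eta/2$ of the step functions on these intervals, which form a space of dimension $d=O(w/\eta)$. The covariance bound forces the total squared distance to be at least $(m-d)\eta$, so $m\le2d$. This proves Proposition 3.

**Proposition 3.** *A union of $w$ monotone models has $s(\delta)\le2w$ and $r(\delta,\eta)=O(w/\eta)$. For polylogarithmic $w$, such classes are tame.*

Continuous monotone models are covered as well. Each can be cut into $O(|X|H/\epsilon)$ intervals on which all response probabilities vary by at most $\epsilon/H$. The planner needs only a representative and the prior mass of each interval.

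In the bandit setting of [4], an unknown arm is also a monotone model. Consider polylogarithmically many teammates, each with its own observed counts, its own unknown monotone model, and its own parameter, under arbitrary independent priors. Their joint counts take quasi-polynomially many values. Theorem 3 therefore gives almost optimal actions and messages in quasi-polynomial time, with error measured relative to the range of the total reward. For the conjugate models treated in [4], the algorithm there remains faster and more accurate.

Proposition 3 does not follow from the covering theorem of [16], which requires a radius that shrinks with the horizon. Take a uniform prior on $\{0,\dots,k\}$ and let $\pi_\theta(x)=1/2+\mathbf 1[\theta\ge x]/(4k)$. Presenting each $x\in\{1,\dots,k\}$ once produces $2^k$ posteriors of comparable probability. They are pairwise $\Omega(k^{-2})$ apart, since the mass ratio of types $x$ and $x-1$ records response $x$. Covers at smaller radii are exponential, although the model is monotone.

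### 5.2 Hard Teammates

Two parameters can already be too many. Place $k$ types on a circle, and let the situations be linear threshold rules, including one that cuts off each type. All $k$ types form a star.

Cues are a separate obstruction. Let $\Theta=X=\{0,1\}^d$ and $\pi_\theta(x)=1/2+a(-1)^{\langle\theta,x\rangle}$. The members of a star are affinely independent over $\mathbb F_2$, so $s\le d+1$ for every $a$. When $a=1/4$, we have $r\le1$, and the class is tame. When $a=2^{-d}/4$, the $2^d-1$ nonzero situations are orthonormal cues under the uniform prior, and the class is not tame. Thus, making the possible teammates more alike can make planning intractable.

## 6 Related Work

Ad hoc teamwork was formulated by Stone et al. [24], and Albrecht et al. [1] study reasoning with hypothesized types. The closest work is that of Barrett et al. [4], which relies on the covering theorem of [16]. Other guarantees for compressed beliefs rely on mixing [9] or informative observations [14], or they accumulate an error at each step [25]. Theorem 1 allows a type that never mixes and responses that are arbitrarily uninformative.

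Planning with a hidden model is hard in the worst case [20, 23]. Bordais and Raskin [7] give space-efficient approximation algorithms for multi-environment MDPs with a prior, and Bovy et al. [8] determine the complexity of several subclasses of multi-environment POMDPs. In contrast, Theorem 3 fixes an arbitrary class of behaviors and decides whether that class admits approximate planning.

The star number was introduced by Hanneke and Yang [15], and Foster et al. [13] give a scale-sensitive version. Lemma 2 is related to the link between non-redundancy and sparsification found by Brakensiek and Guruswami [10]. Section 4.4 draws on commitments from noisy channels [11], Kilian's method of committing to a PCP and opening its queries [17], and proof composition [3]. In our setting, the verifier has no private coins and the prover sees every response, so the commitment rests only on what the agent has not learned.

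## 7 Conclusion

Earlier guarantees for planning with unknown teammates applied to particular behavior models. This paper shows that the star and cue numbers decide the question for every class: either all tasks can be solved almost optimally in quasi-polynomial time, or, under a standard assumption, no useful approximation is possible in that time. The classification concerns worst-case tasks and teams of polylogarithmic size, so a hard class may still be easy in a particular domain. Finding the corresponding law for a single teammate, or for strictly polynomial time, remains open.

## REFERENCES

[1] S. Albrecht, J. Crandall, and S. Ramamoorthy, 'Belief and truth in hypothesised behaviours', *Artificial Intelligence*, **235**, (2016).

[2] N. Alon, J. Bruck, J. Naor, M. Naor, and R. Roth, 'Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs', *IEEE Trans. Information Theory*, **38**, (1992).

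[3] S. Arora and S. Safra, 'Probabilistic checking of proofs: A new characterization of NP', *JACM*, **45**, (1998).

[4] S. Barrett, N. Agmon, N. Hazon, S. Kraus, and P. Stone, 'Communicating with unknown teammates', in *ECAI*, (2014).

[5] E. Ben-Sasson and M. Sudan, 'Short PCPs with polylog query complexity', *SIAM J. Computing*, **38**, (2008).

[6] J. Bentley and J. Saxe, 'Decomposable searching problems I: Static-to-dynamic transformation', *J. Algorithms*, **1**, (1980).

[7] B. Bordais and J.-F. Raskin, 'Multi-environment MDPs with prior and universal semantics', arXiv:2602.10938, (2026).

[8] E. Bovy, C. Probine, M. Suilen, U. Topcu, and N. Jansen, 'On the complexity gap between POMDPs and multi-environment POMDPs', arXiv:2610.15010, (2026).

[9] X. Boyen and D. Koller, 'Tractable inference for complex stochastic processes', in *UAI*, (1998).

[10] J. Brakensiek and V. Guruswami, 'Redundancy is all you need', in *STOC*, (2025).

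[11] C. Crépeau and J. Kilian, 'Achieving oblivious transfer using weakened security assumptions', in *FOCS*, (1988).

[12] I. Dinur, 'The PCP theorem by gap amplification', *JACM*, **54**, (2007).

[13] D. Foster, A. Rakhlin, D. Simchi-Levi, and Y. Xu, 'Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective', arXiv:2010.03104, (2020).

[14] N. Golowich, A. Moitra, and D. Rohatgi, 'Planning in observable POMDPs in quasipolynomial time', arXiv:2201.04735, (2022).

[15] S. Hanneke and L. Yang, 'Minimax analysis of active learning', *JMLR*, **16**, (2015).

[16] D. Hsu, W. S. Lee, and N. Rong, 'What makes some POMDP problems easy to approximate?', in *NIPS*, (2007).

[17] J. Kilian, 'A note on efficient zero-knowledge proofs and arguments', in *STOC*, (1992).

[18] M. Langberg and L. Schulman, 'Universal ε-approximators for integrals', in *SODA*, (2010).

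[19] A. Meyerson, 'Online facility location', in *FOCS*, (2001).

[20] C. Papadimitriou and J. Tsitsiklis, 'The complexity of Markov decision processes', *Mathematics of Operations Research*, **12**, (1987).

[21] D. Spielman, 'Linear-time encodable and decodable error-correcting codes', *IEEE Trans. Information Theory*, **42**, (1996).

[22] D. Spielman and N. Srivastava, 'An elementary proof of the restricted invertibility theorem', *Israel J. Mathematics*, **190**, (2012).

[23] L. Steimle, D. Kaufman, and B. Denton, 'Multi-model Markov decision processes', *IISE Transactions*, **53**, (2021).

[24] P. Stone, G. Kaminka, S. Kraus, and J. Rosenschein, 'Ad hoc autonomous agent teams: Collaboration without pre-coordination', in *AAAI*, (2010).

[25] J. Subramanian, A. Sinha, R. Seraj, and A. Mahajan, 'Approximate information state for approximate planning and reinforcement learning in partially observed systems', *JMLR*, **23**, (2022).
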